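# What Transductive Embeddings Buy: A Sharp Threshold for One-Pass Coevolving Recommenders in Centered Factor Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coevolving recommender keeps a recurrent state for every user and item, and each interaction updates the two states involved. We determine how many interactions such a model needs to predict better than chance. There are $n$ users and $n$ items, sampled independently, and binary feedback comes from bounded, centered latent embeddings with signal strength $\lambda$. A model has $D$ bits of parameters, trained offline in any way, and arbitrary recurrent cells that make one pass with states of $n^{o(1)}$ bits.

For uniform activity and $D=n^{o(1)}$, the threshold is $\lambda^{-2}\log n$ interactions per user. Offline factorization succeeds with any diverging number. If user activity follows a power law with exponent $\alpha>3$, items are uniform, and $D=n^\beta$ with $1/\alpha\le\beta<1$, the threshold is $\lambda^{-2}\sqrt{(\alpha-3)/(\alpha-1)}\,\log(n/D)$. It is attained by storing transductive embeddings for the $D$ most active users and running a scalar recurrence on other nodes. For $2<\alpha<3$ and binary tastes, the logarithmic barrier disappears.

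## 1 INTRODUCTION

A click describes a user only relative to an item. If the item's embedding is already meaningful, the click moves the user's embedding in a useful direction. If both embeddings are still being learned, the whole population must first agree on a coordinate system. Offline factorization reaches this agreement by revisiting old interactions. A recurrent model that reads each interaction once must pay for it with new ones.

The two-time-scale paper [1] fits transductive embeddings offline for items and active users, and then adapts user embeddings with RNNs. Its experiments favor this design over dynamic graph models. Its theory treats item embeddings as known and compares upper bounds for online gradient descent. Two questions therefore remain. Could a better recurrent architecture make transductive embeddings unnecessary? If only a few can be stored, should they belong to the most active users?

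**The threshold.** Let $P_D$ be the share of traffic carried by the $D$ most active users or items. Let $1/\rho$ be the Kesten–Stigum sample size defined in Eq. 1. Assume centered embeddings, a bounded moment of activity of some order above two, and the restriction on state size in Corollary 2.3. We show that, as $P_D\to0$, the best model with $D$ trained bits needs
$$(1+o(1))\,\rho^{-1}\log(1/P_D)$$
interactions in total to beat chance by a constant.

**The difficulty.** Under uniform activity, a state can depend on a constant fraction of the population after about $\log n$ interactions per user. The threshold can come later by a factor $\lambda^{-2}$, so reachability does not explain it. Total memory does not explain it either, since the states together can be larger than the dataset.

Our contributions are:

- **A lower bound for arbitrary cells** (Section 2). It allows node identifiers, a small shared memory, and parameters trained on the same stream with unlimited computation.
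- **A matching two-stage model** (Section 3). It stores one trained bit per active node and uses states of $O(\log n)$ bits.
- **A transition at power-law exponent 3** (Section 2.2). For binary tastes and uniform items, small models need $\Theta(\log n)$ interactions per user when $\alpha>3$. Any positive constant suffices when $2<\alpha<3$.

## 2 THEORETICAL ANALYSIS: WHY TRANSDUCTIVE EMBEDDINGS?

### 2.1 SETTING: COEVOLVING EMBEDDINGS

**Embeddings and feedback.** There are $n$ users $U$ and $n$ items $I$, together called *nodes*. Their embeddings $\phi_v$ are independent, with a fixed law $\pi_U$ for users and $\pi_I$ for items. An interaction between $u$ and $i$ returns $y\in\{\pm1\}$ with conditional mean $\langle\phi_u,\phi_i\rangle$.

**(A1)** The laws $\pi_U,\pi_I$ have mean zero and compact support in a separable Hilbert space, and $|\langle\phi_u,\phi_i\rangle|\le1$ on their supports. Their covariance operators satisfy $\lambda:=\|\Sigma_U^{1/2}\Sigma_I^{1/2}\|>0$.

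The simplest case is *binary tastes*: $\phi_v=\sqrt\lambda\,\sigma_v$ with uniform signs $\sigma_v$.

The logistic link of [1] is also covered, for bounded vectors $\theta_v\in\mathbb R^d$ whose laws are symmetric about zero. The mean label $\tanh(\theta_u^\top\theta_i/2)$ is smooth, so on bounded sets it has an absolutely summable Fourier expansion. This writes it as an inner product of continuous features. Its marginals vanish, so centering the features does not change it. Here $\lambda$ is the top singular value of this kernel.

**Activity.** Node $v$ has a weight $w_v\ge0$, and the weights sum to one on each side. Given the embeddings, the interactions $z_t=(u_t,i_t,y_t)$, $t\le N$, are i.i.d., and the pair $(u,i)$ has probability $w_uw_i$.

**(A2)** For constants $q>2$ and $C_w$, we have $n^{-1}\sum_v(nw_v)^q\le C_w$.

Order all $2n$ weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, and define
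$$P_H=\sum_{j\le H}w_{(j)},\qquad a^2=\sum_{u\in U}w_u^2,\qquad b^2=\sum_{i\in I}w_i^2,\qquad \rho=\lambda^2ab.\tag{1}$$
Then $P_H\ge H/n$, and $a^2,b^2,\rho$ are all of order $1/n$.

**Models.** A *$(D,m)$-model* has three parts.

- **Parameters.** The string $W\in\{0,1\}^D$ is an arbitrary function of the entire training stream.
- **Recurrence.** Each node has a state $S_v\in\{0,1\}^m$, and there is a shared state $B\in\{0,1\}^m$. Their initial values are functions of $W$. When $z_t=(u,i,y)$ arrives,
$$(S_u,S_i,B)\leftarrow\mathrm{Cell}_t(W,u,i,y,S_u,S_i,B).$$
- **Prediction.** For a fresh interaction $(u,i,y)$, the model outputs $\hat y\in[-1,1]$ as a function of $(W,u,i,S_u,S_i,B)$.

All maps are arbitrary measurable functions. They may depend on $N$, the weights, the two laws, and an independent random seed. Performance is measured by the *advantage* $\mathrm{Adv}=\mathbb E[\hat yy]$.

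At finite precision, this class contains one-pass SGD for matrix factorization and the coupled RNNs of DeepCoevolve and JODIE [2, 3]. Trained node-specific parameters count toward $D$. The class excludes models that reread the current states of past neighbors, or that carry node states across epochs.

### 2.2 ANALYSIS AND ITS IMPLICATIONS

The following two theorems are proved in Appendices A and B.

**Theorem 2.1.** *Assume (A1) and (A2), and fix $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon,\pi_U,\pi_I,q,C_w$, with the following property. If an integer $1\le H\le2n$ satisfies*
$$H\ge D+(m+\log n)(\log n)\max\{1,nw_{(H)}\},\tag{2}$$
*then every $(D,m)$-model satisfies, for every $N$,*
$$\mathrm{Adv}^2\le C\,P_H\,e^{(1+\varepsilon)\rho N}.$$

**Theorem 2.2.** *Assume (A1) and (A2), and fix $\varepsilon>0$. Let $n\to\infty$ with $D\ge1$, $P_D\to0$ and $N\ge(1+\varepsilon)\rho^{-1}\log(1/P_D)$. The $(D,O(\log n))$-model of Section 3 has $\liminf\mathrm{Adv}>0$. For $D=1$, it needs no trained parameters.*

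**Corollary 2.3 (sharp threshold).** *Assume (A1), (A2), $D\ge1$ and $P_D\to0$. Put $H=D+\lceil(m+\log n)(\log n)\max\{1,nw_{(D)}\}\rceil$, and suppose $\log(H/D)=o(\log(1/P_D))$. Let $N^*=\rho^{-1}\log(1/P_D)$ and fix $\varepsilon\in(0,1)$.*

- *If $N\le(1-\varepsilon)N^*$, every sequence of $(D,m)$-models has $\mathrm{Adv}\to0$.*
- *If $N\ge(1+\varepsilon)N^*$ and $m\ge C\log n$ for a large enough constant $C$, some sequence has $\liminf\mathrm{Adv}>0$.*

*Proof.* We have $H/n\le(H/D)P_D=P_D^{1-o(1)}$, so $H\le2n$ eventually, and Eq. 2 holds. Since $P_H\le(H/D)P_D$, Theorem 2.1 gives $\mathrm{Adv}^2\le CP_D^{\varepsilon^2-o(1)}$ in the first case. The second case is Theorem 2.2. □

In the first two implications, $m=n^{o(1)}$ and $m/\log n\to\infty$.

**Implication 1: A small coevolving model pays a logarithmic factor.** For uniform activity and $D\le n^{o(1)}$, the threshold is
$$N^*/n=(1+o(1))\,\lambda^{-2}\log n.$$
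No choice of cell improves the leading constant of the linear update in Eq. 4. With one transductive bit for every node, any $N/n\to\infty$ suffices (end of Appendix B).

**Implication 2: Spending the parameters on the most active users is optimal.** Let items be uniform, and let user $j$ have weight proportional to $j^{-1/(\alpha-1)}$. This corresponds to the activity density $T^{-\alpha}$ used in [1]. For $\alpha>3$, (A2) holds, and for $D=o(n)$,
$$P_D\asymp(D/n)^{(\alpha-2)/(\alpha-1)},\qquad nw_{(D)}\asymp(n/D)^{1/(\alpha-1)},\qquad n\rho\to\frac{\lambda^2(\alpha-2)}{\sqrt{(\alpha-1)(\alpha-3)}}.$$
For $D=\lfloor n^\beta\rfloor$ with $1/\alpha\le\beta<1$, Corollary 2.3 gives
$$\frac{N^*}{n}=(1+o(1))\sqrt{\frac{\alpha-3}{\alpha-1}}\;\frac{\log(n/D)}{\lambda^2}.\tag{3}$$
To leading order, no use of $D$ trained bits reaches a constant advantage sooner than a table for the $D$ most active users. For $\beta<1/\alpha$, monotonicity in $D$ and Theorem 2.2 give the order $\log n$, but we do not determine the constant.

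**Implication 3: Very active users can replace offline training.** The constant in Eq. 3 vanishes as $\alpha\downarrow3$. Appendix C proves that the barrier itself disappears below this exponent, in the following sense.

**Proposition 2.4.** *Consider binary tastes, uniform items, and the user weights above with $2<\alpha<3$. For every fixed $t>0$ and $N=\lceil tn\rceil$, some $(0,O(\log n))$-model has $\liminf\mathrm{Adv}>0$.*

## 3 METHODOLOGY FOR ATTAINING THE THRESHOLD

### 3.1 HUBS AND REGULAR NODES

Call the $D$ most active nodes *hubs*. For a large constant $L$, let $R$ be the set of other nodes with $1/(Ln)\le w_v\le L/n$, and call these *regular*. Define $a_R,b_R,\rho_R$ as in Eq. 1, with sums restricted to $R$.

Fix a small $\delta\in(0,1/2)$. By (A2) and $P_D\to0$, we can choose $L$ so that $\rho_R\ge(1-\delta)\rho$ eventually. Put $\ell=\log(1/P_D)\le\log n$. We use five consecutive segments of the stream, of lengths
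$$N_1=\lceil n\sqrt\ell\rceil,\quad n,\quad n,\quad N_2=\lceil(1+2\delta)\ell/\rho_R\rceil,\quad n.$$
For small $\delta$ and large $n$, their total is at most $(1+\varepsilon)\ell/\rho$. Later interactions are ignored.

### 3.2 TWO-STAGE TRAINING

**Stage 1 (offline).**

1. *Factorize.* Let $Y$ be the symmetric $R\times R$ matrix that sums the labels of each pair in the first segment. Among symmetric matrices with entries bounded by $L^2/n^2$, let $\hat K$ minimize $\|\hat K-Y/N_1\|_{\infty\to1}$ up to a constant factor. Let $\hat e$ be a unit eigenvector for its largest eigenvalue, extended by zero outside $R$.
2. *Embed the hubs.* Suppose the first interaction of hub $v$ in the second segment has partner $v'$ and label $y$. Store a random sign $\xi_v$ with mean $y\hat e_{v'}/\|\hat e\|_\infty$. If there is no such interaction, use mean zero.

Only the $D$ signs are retained.

**Stage 2 (recurrent).** Each regular node holds a number $s_v$, initially zero.

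3. *Seed.* When a hub $v$ meets a regular node $v'$ with label $y$, add $y\xi_v$ to $s_{v'}$.
4. *Grow.* When two regular nodes meet, update
$$(s_u,s_i)\leftarrow(s_u+\lambda ys_i,\ s_i+\lambda ys_u).\tag{4}$$
5. *Read out.* Freeze $s$ and put $\Lambda=P_D(1+\rho_R)^{N_2}$. Let $h_v$ be $s_v/(C_*\Lambda)$ clipped to $[-1,1]$, where $C_*$ is a large constant, and let $h_v=0$ outside $R$. Each node stores $r_v=yh_{v'}$ from its latest interaction in this segment, or zero if it has none.

The prediction is $\hat y=(r_uh_i+r_ih_u)/2$.

### 3.3 IMPLEMENTATION DETAILS

**Computation.** Step 1 can be carried out by semidefinite programming, using Grothendieck's inequality as in [4]. Eq. 4 is stochastic gradient ascent on $ys_us_i$ with step size $\lambda$. The shared state is not used.

**One hub.** If $D=1$, flipping the stored sign flips $s$, $h$ and $r$, and leaves $\hat y$ unchanged. Stage 1 can then be omitted.

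## 4 RELATED WORK

**Dynamic graph models.** Coupled recurrent states appear in [2, 3] and in the memory module of temporal graph networks [5]. Existing theory for such networks includes expressiveness results [6] and generalization bounds [7]. The idea of reserving transductive user embeddings for active users comes from [1]. Offline initialization followed by online matrix completion is analyzed in [8].

**Local streaming inference.** The closest lower bound we know is that of Wu et al. [9]. In a vertex-arrival block model of bounded average degree, they show that local streaming algorithms cannot beat chance without side information. Their algorithms may revisit nearby edges, so the two model classes differ. Our result locates the diverging sample size at which learning starts, with its constant and its dependence on trained parameters. Gossip algorithms for community detection [10, 11] give upper bounds, and Eq. 4 is related to the Oja iteration used in [11].

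**Logarithmic delays and memory bounds.** Logarithmic delays are known for temporal reachability [12], noisy broadcasting [13], and online SGD started near a saddle [14]. Here the algorithm is arbitrary and states are exchanged without noise. Memory–sample lower bounds such as [15, 16] restrict total memory, whereas we restrict which memory an interaction can access.

**Techniques.** The growth rate $\rho$ and the second-moment method behind it go back to Kesten and Stigum [17]. Information contraction on trees is developed in [18]. Conditioning to reduce correlations, or *pinning*, is due to [19, 20]. We apply these ideas simultaneously to all low-information conditionings of the whole training history.

## 5 CONCLUSION

Under the conditions of Corollary 2.3, trained parameters affect the threshold only through the traffic that an equally large embedding table could cover. The result concerns a constant advantage over chance, and does not give the full learning curve. Sharp thresholds for uncentered embeddings and for models that reread their neighbors are not addressed here.

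## A PROOF OF THEOREM 2.1

The proof tracks how much each state knows about its own node's embedding. If the two interacting nodes were independent, this knowledge would grow at rate at most about $\rho$ while it is small. We bound the effect of their dependence by the gain from revealing one node. Revealing a node costs few bits, so the recursion closes over a family of conditioned laws.

Throughout, $C$ and $c$ denote positive constants with the dependence allowed in the theorem. Since $P_H\ge1/n$, we may assume that $n$ is large. Fix the random seed. Until the last step, also fix the value of $W$ used by the model, so that the states $S_v^t,B^t$ are functions of $z_1,\dots,z_t$.

Let $\mathbb H$ contain the $H$ most active nodes. Put $\bar w=\max\{1/n,w_{(H)}\}$ and $g=2m+\log n$. By (A2) and Eq. 2,
$$\bar w\le C/\sqrt n,\qquad H\bar w\le P_H,\qquad D+gn\bar w\log n\le2H.\tag{5}$$

### A.1 TWO PRELIMINARY LEMMAS

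Choose $\delta>0$ with $(1+\delta)^3\le1+\varepsilon/4$, and put $\lambda'=\lambda\sqrt{1+\delta}$.

We may assume $\|\Sigma_U\|,\|\Sigma_I\|<\lambda'$. To see this, take $\lambda<\lambda''<\lambda'$ and $G=\sqrt{\lambda''}(\Sigma_U+\tau\,\mathrm{Id})^{-1/2}$, and replace $(\phi_u,\phi_i)$ by $(G\phi_u,G^{-1}\phi_i)$. User–item inner products are unchanged. The first covariance has norm at most $\lambda''$, and the norm of the second tends to $\lambda^2/\lambda''$ as $\tau\downarrow0$.

**Lemma A.1.** *For each $\pi\in\{\pi_U,\pi_I\}$ there is a continuous, $\pi$-centered, Hilbert-valued map $\Phi(\phi)=(\phi,\chi(\phi))$ with the following property. For every law $\nu$ on the support of $\pi$, the operator $A_\nu x=\mathbb E_\nu[(\Phi-\mathbb E_\nu\Phi)\langle\phi,x\rangle]$ satisfies*
$$\|A_\nu\|^2\le\lambda'^2+C\|\mathbb E_\nu\Phi\|^2.$$

*Proof.* Let $(f_j)$ be dense in the unit ball of continuous functions on the support. Set $\chi_j=\tau2^{-j}(f_j-\mathbb E_\pi f_j)$, with $\tau>0$ so small that $\|A_\pi\|<\lambda'$. Then $\mathbb E_\nu\Phi=0$ only for $\nu=\pi$.

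The set of laws is weakly compact, and both $A_\nu$ and $\mathbb E_\nu\Phi$ are norm-continuous in $\nu$. Hence $\|\mathbb E_\nu\Phi\|$ is bounded away from zero on the compact set $\{\nu:\|A_\nu\|\ge\lambda'\}$. Since $A_\nu$ is uniformly bounded, the claim follows. □

Write $\Phi_v=\Phi(\phi_v)$, using the map for the side of $v$. These vectors are uniformly bounded. Let $\mathrm{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, which is at most $\mathrm{KL}(Q\|Q')$.

**Lemma A.2.** *If $Z$ is Hilbert-valued with $\|Z\|\le r$, then for every $\sigma$-field $\mathcal G$,*
$$\|\mathbb E_Q[Z|\mathcal G]\|_{L^2(Q)}\le\|\mathbb E_{Q'}[Z|\mathcal G]\|_{L^2(Q')}+3r\,\mathrm{Hel}(Q,Q').$$

*Proof.* Let $f,f'$ be the square roots of the densities with respect to $\mu=(Q+Q')/2$. Put $|f|=\mathbb E_\mu[f^2|\mathcal G]^{1/2}$ and $T(f)=\mathbb E_\mu[Zf^2|\mathcal G]/|f|$, with $0/0=0$. The two norms in the lemma are the $L^2(\mu)$ norms of $T(f)$ and $T(f')$. Where $|f|\ge|f'|>0$,
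$$\|T(f)-T(f')\|\le\frac{r|f-f'|\,|f+f'|}{|f|}+r|f'|^2\Big(\frac1{|f'|}-\frac1{|f|}\Big)\le3r|f-f'|.$$
The other cases are symmetric or immediate. Now take $L^2(\mu)$ norms. □

### A.2 A POTENTIAL FOR CONDITIONED HISTORIES

Let $\mathbb P$ be the law of the embeddings and the stream. Let $\mathbb P_{F,x}$ be the same law with the embeddings of a set $F$ of nodes fixed at values $x$ in their supports. Define
$$\mathcal Q(h)=\{\text{probability laws }Q:\ Q\le e^h\,\mathbb P_{F,x}\text{ for some }x\text{ and some }|F|\le h\}.$$
For $Q\in\mathcal Q(h)$ and a time $t$, set $M_v=\mathbb E_Q[\Phi_v|S_v^t]$ and $\psi_v=\mathbb E_Q\|M_v\|^2$. The potential is
$$\Psi_t(Q)=\sum_{v\notin\mathbb H}\omega_v\psi_v,\qquad\omega_u=w_u\sqrt{b/a},\quad\omega_i=w_i\sqrt{a/b}.$$
We have $\omega_v\asymp w_v$, and $\Psi_t\le C_2$ for a constant $C_2$.

Under $Q$, interactions need not follow their original law. Measure the departure by
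$$\Delta_t(Q)=\mathbb E_Q\,\mathrm{KL}\big(Q(z_t\mid\phi,z_{<t})\,\|\,\mathbb P(z_t\mid\phi)\big),\qquad E_t(Q)=\sum_{s\le t}\Delta_s(Q).$$
The chain rule gives $E_t(Q)\le h$.

To *pin* a node $v'$ at time $t$ is to condition on $T_{v'}=(\phi_{v'},S_{v'}^t,B^t)$. Write $Q^{v'}$ for the resulting random law, and put
$$M_{v|v'}=\mathbb E_Q[\Phi_v\mid S_v^t,T_{v'}],\qquad\Gamma_{v|v'}=\mathbb E_Q\|M_{v|v'}-M_v\|^2.$$
By orthogonality, the largest gain from one pin is
$$\Gamma:=\max_{v'}\sum_{v\notin\mathbb H}\omega_v\Gamma_{v|v'}=\max_{v'}\ \mathbb E_Q\Psi_t(Q^{v'})-\Psi_t(Q).$$

**Lemma A.3.** *With $Q$-probability at least $1-1/n$, we have $Q^{v'}\in\mathcal Q(h+g)$. Moreover, $\mathbb E_QE_t(Q^{v'})\le E_t(Q)+g$.*

*Proof.* Let $p$ be the density of $T_{v'}$ under $Q$, relative to the product of the $\mathbb P_{F,x}$-law of $\phi_{v'}$ and counting measure on the $4^m$ state values. Then $Q(p(T_{v'})<4^{-m}/n)\le1/n$. The law $Q^{v'}$ is at most $e^h/p(T_{v'})$ times the reference law with $\phi_{v'}$ also fixed. This proves the first claim.

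For the second claim, the difference $\mathbb E_QE_t(Q^{v'})-E_t(Q)$ is the conditional mutual information $I_Q(T_{v'};z_{\le t}\mid\phi)$. It is at most $2m\log2\le g$. □

**Lemma A.4.** *There is a constant $C_1$ such that, with $\kappa=C_1\bar w$, every $Q\in\mathcal Q(h)$ and $t<N$ satisfy*
$$\Psi_{t+1}-\Psi_t\le(1+\tfrac\varepsilon2)\rho\,\Psi_t+\frac{C_1}n\sum_{v'}w_{v'}\mathbb E_Q\big[\|M_{v'}\|^2\Psi_t(Q^{v'})\big]+\kappa(\Gamma+\Delta_{t+1})+\frac{C_1P_H}n.$$

*Proof.* **Step 1: restore the law of the next interaction.** Let $Q'$ agree with $Q$ on $(\phi,z_{\le t})$ and draw $z_{t+1}=(u,i,y)$ from $\mathbb P(\cdot\mid\phi)$. Let $O_v=(u,i,y,S_u^t,S_i^t,B^t)$ if $v\in\{u,i\}$, and $O_v=\varnothing$ otherwise. Since $S_v^{t+1}$ is a function of $(S_v^t,O_v)$, the increase in $\psi_v$ is at most
$$\mathbb E_Q\|\mathbb E_Q[\Phi_v-M_v\mid S_v^t,O_v]\|^2.\tag{6}$$

Let $d_v$ be the Hellinger distance between the laws of $(\phi,z_{\le t},O_v)$ under $Q$ and $Q'$. We claim $\sum_vd_v^2\le18\Delta_{t+1}$.

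Condition on $(\phi,z_{\le t})$. Each interaction involves two nodes, so the outcomes $O_v\ne\varnothing$ contribute, in total, twice the squared Hellinger distance between the two laws of $z_{t+1}$. Let $w'$ be the conditional $Q$-probability that $v$ participates. As $w_v\le1/2$, the outcome $\varnothing$ contributes
$$(\sqrt{1-w'}-\sqrt{1-w_v})^2\le2(w'-w_v)^2\le8(\sqrt{w'}-\sqrt{w_v})^2.$$
By the reverse triangle inequality, this is at most eight times the contribution of the other outcomes for $v$. The claim follows.

Under $Q'$, the pair $(u,i)$ is independent of the past. So the outcome $\varnothing$ contributes nothing to the $Q'$-version of Eq. 6. Lemma A.2 now gives
$$\Psi_{t+1}-\Psi_t\le(1+\delta)\sum_{v\notin\mathbb H}\sum_{v'}\omega_vw_vw_{v'}\,J_{v\leftarrow v'}+C\bar w\Delta_{t+1}.\tag{7}$$
Here $v'$ ranges over the side opposite to $v$, and
$$J_{u\leftarrow i}=\mathbb E\|\mathbb E[\Phi_u\mid\mathcal G,y]-M_u\|^2,\qquad\mathcal G=\sigma(S_u^t,S_i^t,B^t),$$
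where the past has law $Q$ and $y$ is a fresh label for the fixed pair $(u,i)$. The quantity $J_{i\leftarrow u}$ is defined symmetrically.

**Step 2: bound the gain for one pair.** Put
$$\bar\Phi=\mathbb E[\Phi_u|\mathcal G],\qquad\mu=\mathbb E[y|\mathcal G],\qquad k=\mathbb E[(\Phi_u-\bar\Phi)y\mid\mathcal G],$$
and let $V=\mathbb E\big[\|\mathbb E[\Phi_u|\mathcal G,y]-\bar\Phi\|^2\mid\mathcal G\big]$. Since $\bar\Phi=\mathbb E[M_{u|i}|\mathcal G]$, we have $J_{u\leftarrow i}\le\Gamma_{u|i}+\mathbb EV$. Since $y$ is a sign, $(1-\mu^2)V=\|k\|^2$. As $V$ is bounded,
$$V\le\|k\|^2+C\mu^2.$$

Let $m_i$ and $m_i+e_i$ be the $\phi$-components of $M_i$ and $M_{i|u}$. Then $\mathbb E\|e_i\|^2\le\Gamma_{i|u}$ and $\mathbb E[y\mid\mathcal G,\phi_u]=\langle\phi_u,m_i+e_i\rangle$. If $\nu$ is the law of $\phi_u$ given $\mathcal G$, it follows that
$$\|k-A_\nu m_i\|\le C\,\mathbb E[\|e_i\|\mid\mathcal G],\qquad|\mu|\le\|\bar\Phi\|\|M_i\|+C\,\mathbb E[\|e_i\|\mid\mathcal G].$$
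Apply Lemma A.1, and then Jensen's inequality to $\bar\Phi$, noting that $M_i$ is $\mathcal G$-measurable. This yields
$$J_{u\leftarrow i}\le(1+\delta)\lambda'^2\psi_i+C\,\mathbb E\big[\|M_{u|i}\|^2\|M_i\|^2\big]+C(\Gamma_{u|i}+\Gamma_{i|u}).\tag{8}$$
The same bound holds with the sides exchanged.

**Step 3: sum over pairs.** Insert Eq. 8 into Eq. 7. Since $\sum_v\omega_vw_v\le C/n$, partners in $\mathbb H$ contribute at most $CP_H/n$. The other partners contribute as follows.

- Because $w_i\sum_u\omega_uw_u=ab\,\omega_i$, and symmetrically, the first term of Eq. 8 contributes at most $(1+\delta)^3\rho\Psi_t$.
- The two pinning terms contribute at most $C\bar w\Gamma$ and $C\Gamma/n$.
- For the middle term, split at $w_v=L/n$. By (A2), nodes with $w_v>L/n$ contribute at most $CL^{2-q}\Psi_t/n$. This is at most $\varepsilon\rho\Psi_t/4$ for a large constant $L$. For the remaining nodes, use $w_v\le L/n$ and condition on $T_{v'}$, which determines $M_{v'}$. This gives the second term in the lemma. □

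### A.3 CLOSING THE RECURSION

Let $\eta=c_0/(n\bar w)$, with a small constant $c_0$ chosen below. Put $j_*=\lceil(\log n)/\eta\rceil$ and $h_j=D+(j+2)g$ for $0\le j\le j_*$. By Eq. 5,
$$\kappa\le1,\qquad\kappa h_j\le C'P_H,\qquad\kappa^2g\le C'P_H/n.$$
Constants written $C'$ may depend on $c_0$, while those written $C$ do not. Define
$$\tilde\Psi_t(Q)=\Psi_t(Q)-\kappa E_t(Q),\qquad x_{t,j}=\sup_{Q\in\mathcal Q(h_j)}\tilde\Psi_t(Q).$$
Then $0\le x_{t,j}\le C_2$, the lower bound coming from $Q=\mathbb P$. Also, $\Psi_t(Q)\le x_{t,j}+C'P_H$ on $\mathcal Q(h_j)$.

**Initial condition.** The initial states are deterministic, so $\psi_v=\|\mathbb E_Q\Phi_v\|^2$ at time zero. For $v\notin F$, Pinsker's inequality bounds this by $C$ times the relative entropy of the $Q$-law of $\phi_v$ with respect to its prior. These entropies sum to at most $h_j$, because the reference embeddings are independent. Since $|F|\le h_j$, we get $x_{0,j}\le C\bar wh_j\le C'P_H$.

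**Recursion.** Let $Q\in\mathcal Q(h_j)$ with $j<j_*$. Lemma A.3 gives
$$\Gamma\le x_{t,j+1}-\tilde\Psi_t(Q)+\kappa g+C/n.$$
Since $\sum_{v'}w_{v'}\psi_{v'}\le C(\Psi_t+P_H)$, the same lemma bounds the second term in Lemma A.4 by
$$\frac Cn(x_{t,j+1}+C'P_H)^2+\frac C{n^2}\le\frac Cnx_{t,j+1}^2+\frac{C'P_H}n.$$
The term $\kappa\Delta_{t+1}$ in Lemma A.4 is cancelled by the penalty in $\tilde\Psi$. Taking the supremum over $Q$ gives
$$x_{t+1,j}\le(1-\kappa)x_{t,j}+\kappa x_{t,j+1}+\rho_1\Theta(x_{t,j+1})+C'P_H/n.\tag{9}$$
Here $\rho_1=(1+\varepsilon/2)\rho$ and $\Theta(x)=x+Ax\min\{x,C_2\}$, for a constant $A$ independent of $c_0$.

**Comparison.** Let $f$ solve $f'=\Theta(f)$ with $f(0)=C_0P_H$. The function $\Theta$ is increasing on $[0,\infty)$, with Lipschitz constant $C_3=1+2AC_2$. So $f$ is convex and increasing, and
$$f'(s)\ge f(s)\ge C_0P_He^s,\qquad f'(s+\eta)\le e^{C_3\eta}f'(s).$$
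Put $\rho_2=(1+\varepsilon)\rho$. Since $\eta\le c_0$ and $\kappa\eta=C_1c_0/n$, we can choose $c_0$ so that
$$(\kappa\eta+\rho_1)e^{C_3\eta}\le\rho_2-\varepsilon\rho/4.$$
Then choose $C_0\ge C_2$ large enough that $x_{0,j}\le C_0P_H$ and that the last term of Eq. 9 is at most $\varepsilon\rho C_0P_H/4$.

We claim $x_{t,j}\le f(\rho_2t+\eta j)$. This holds for $t=0$. It holds for $j=j_*$ because $f(\eta j_*)\ge C_0P_Hn\ge C_2$. For $j<j_*$, put $s=\rho_2t+\eta j$. By induction on $t$ and Eq. 9,
$$x_{t+1,j}\le f(s)+(\kappa\eta+\rho_1)f'(s+\eta)+\tfrac{\varepsilon\rho}4f'(s)\le f(s)+\rho_2f'(s)\le f(s+\rho_2).$$
This proves the claim.

While $f\le C_2$, the ratio $f/(1+Af)$ is a constant multiple of $e^s$. Hence $\min\{f(s),C_2\}\le(1+AC_2)C_0P_He^s$ for all $s\ge0$. We conclude that
$$x_{N,0}\le C'P_He^{\rho_2N}.\tag{10}$$

**Trained parameters and prediction.** The values of $W$ with probability below $2^{-D}/n$ have total probability at most $1/n$. For any other value, the conditional law $Q=\mathbb P(\cdot\mid W)$ belongs to $\mathcal Q(D+g)$. Under this law the model uses a fixed value of $W$, so Eq. 10 applies.

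For a test pair $(u,i)$, both $\hat y$ and $\phi_i$ are functions of $(S_u^N,T_i)$. By Cauchy–Schwarz and Lemma A.3,
$$|\mathbb E_Q\hat yy|^2\le C\sum_{u,i}w_uw_i\,\mathbb E_Q\|M_{u|i}\|^2\le C\Big(P_H+\sum_iw_i\,\mathbb E_Q\Psi_N(Q^i)\Big)\le C'(P_H+x_{N,0}).$$
Averaging over $W$ and the seed proves the theorem. □

## B PROOF OF THEOREM 2.2

Constants here may also depend on $L$ and $\delta$ from Section 3.1. Let $K$ be the symmetric $R\times R$ matrix with $K_{ui}=w_uw_i\langle\phi_u,\phi_i\rangle$ for user–item pairs and zeros elsewhere. Its rows have Euclidean norm at most $Cn^{-3/2}$.

**Spectrum.** Let $\hat\Sigma_U=a_R^{-2}\sum_{u\in R\cap U}w_u^2\,\phi_u\otimes\phi_u$, and define $\hat\Sigma_I$ likewise. The nonzero eigenvalues of $K$ are $\pm a_Rb_R$ times the nonzero singular values of $\hat\Sigma_U^{1/2}\hat\Sigma_I^{1/2}$.

Each empirical covariance has mean squared Hilbert–Schmidt error $O(1/n)$. With probability tending to one, both errors are at most $n^{-2/5}$. The square roots then have operator norm errors at most $n^{-1/5}$. The limiting operator is compact, so its top singular value is isolated. Thus $\lambda K$ has a cluster of top eigenvalues equal to $\rho_R+O(n^{-6/5})$, separated from the others by $c/n$. Let $\mathcal E$ be the span of their eigenvectors.

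**Factorization.** Hoeffding's inequality and a union bound over pairs of sign vectors give, with probability tending to one,
$$\|Y/N_1-K\|_{\infty\to1}\le C\sqrt{n/N_1}=o(1).$$
So $X=\hat K-K$ has $\|X\|_{\infty\to1}=o(1)$ and entries $O(n^{-2})$. If $X\ne0$, a unit eigenvector for an eigenvalue of modulus $\|X\|$ has entries at most $Cn^{-3/2}/\|X\|$. Evaluating the quadratic form at this vector gives $(n\|X\|)^3\le C\|X\|_{\infty\to1}=o(1)$.

Let $e$ be the projection of $\hat e$ on $\mathcal E$. The spectral gap gives $\|e-\hat e\|=o(1)$. We can write $e=Ke'$ and $\hat e=\hat K\hat e'$ with $\|e'\|,\|\hat e'\|\le Cn$. Therefore
$$\|e\|_\infty,\ \|\hat e\|_\infty\le C/\sqrt n,\qquad|\langle e,x\rangle|\le Cn\|Kx\|\quad\text{for all }x.\tag{11}$$
From now on, condition on regular embeddings and on $\hat e$ satisfying these properties. The hub embeddings and the later segments keep their original laws.

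**Seeding.** For a hub $v$, let $\zeta_v=\sum_{v'}w_{v'}\langle\phi_v,\phi_{v'}\rangle\hat e_{v'}$, summed over the opposite side. If $v$ is a user, then $\zeta_v=\langle\phi_v,x\rangle$, where $x=\sum_iw_i\hat e_i\phi_i$ has norm at most $C/\sqrt n$. Every vector in $\mathcal E$ has half of its squared norm on each side. Hence
$$\mathbb E\zeta_v^2=\langle x,\hat\Sigma_Ux\rangle+o(1/n)=a_R^{-2}\sum_{u\in R\cap U}(K\hat e)_u^2+o(1/n)\ge c/n.$$
The same holds for items.

Let $\tau_v=1-(1-w_v)^n$. Since $P_D\to0$, every hub eventually has $w_v\ge1/(2n)$, and so $\tau_v\ge c$. Given all embeddings, $\xi_v$ has mean $\tau_v\zeta_v/\|\hat e\|_\infty$. The vector $s^0$ obtained after seeding therefore satisfies
$$\mathbb E\langle\hat e,s^0\rangle=\frac n{\|\hat e\|_\infty}\sum_{v\text{ hub}}w_v\tau_v\,\mathbb E\zeta_v^2\ge c\sqrt n\,P_D.$$
The number of seeding events is binomial with mean at most $nP_D$, where $nP_D\ge1$. The number at a given regular node is binomial with mean at most $LP_D$. Thus
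$$\|\mathbb Es^0\|\le C\sqrt nP_D,\qquad\mathbb E\|s^0\|^2\le CnP_D,\qquad\mathbb E\|s^0\|_1^2\le C(nP_D)^2.\tag{12}$$

**Growth of the mean.** One step of the fourth segment multiplies the mean of $s$ by $\mathrm{Id}+\lambda K$. Since $N_2=O(n\log n)$,
$$(\mathrm{Id}+\lambda K)^{N_2}e=(1+\rho_R)^{N_2}(\hat e+o(1)),$$
with the error in Euclidean norm. Together with Eq. 12, this gives
$$\mathbb E\langle e,s^{N_2}\rangle\ge c\sqrt n\,\Lambda.\tag{13}$$

**Growth of the second moments.** Put $G=n^2\|Ks\|^2$ and $V=n\sum_{v\in R}\omega_vs_v^2$, where now $\omega_u=w_u\sqrt{b_R/a_R}$ and $\omega_i=w_i\sqrt{a_R/b_R}$. Then $V\asymp\|s\|^2$. Expanding Eq. 4, the values after one step satisfy
$$\mathbb E[G^+|s]\le(1+\lambda\|K\|)^2G+CV/n^2,$$
$$\mathbb E[V^+|s]=(1+\rho_R)V+2\lambda n\sum_v\omega_vs_v(Ks)_v\le\big(1+(1+\delta)\rho_R\big)V+CG/n.$$
The first bound uses the row norms of $K$, and the second uses $2xy\le x^2+y^2$ after rescaling.

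For a large constant $A$, the expectation of $G+AV/n$ thus grows by a factor of at most $(1+\rho_R)^2+O(n^{-6/5})$ per step. By Eq. 12, its initial value is at most $CnP_D^2$. So for $t\le N_2$,
$$\mathbb EG_t\le CnP_D^2(1+\rho_R)^{2t}.$$
Substituting this into the recursion for $V$ gives
$$\mathbb EV_t\le CnP_D\big(1+(1+\delta)\rho_R\big)^t+CnP_D^2(1+\rho_R)^{2t}.$$
Since $(1-\delta)(1+2\delta)>1$, the second term dominates at $t=N_2$. Hence $\mathbb E\|s^{N_2}\|^2\le Cn\Lambda^2$.

By Eq. 13 and the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both
$$\langle e,s^{N_2}\rangle\ge c\sqrt n\Lambda\quad\text{and}\quad\|s^{N_2}\|^2\le Cn\Lambda^2.$$
Clipping at $C_*\Lambda$ changes $s_v$ by at most $s_v^2/(C_*\Lambda)$. By Eq. 11, it changes the inner product by at most $C\sqrt n\Lambda/C_*$. For large $C_*$, we obtain $\langle e,h\rangle\ge c\sqrt n$ with probability at least $c$.

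**Readout.** Given the embeddings and $h$, the advantage equals
$$\frac12\sum_vw_v\tau_v\Big(\sum_{v'}w_{v'}\langle\phi_v,\phi_{v'}\rangle h_{v'}\Big)^2,$$
where $v'$ ranges over the side opposite to $v$. This is always nonnegative. Keeping only regular $v$, it is at least $cn\|Kh\|^2$, which is at least $c\langle e,h\rangle^2/n$ by Eq. 11. Hence $\liminf\mathrm{Adv}>0$.

**Finite precision.** Replace every label by $+1$ and every value by its absolute value. The resulting recursion dominates both magnitudes and propagated rounding errors. Its expected $\ell_1$ norm grows by a factor of at most $1+L/n$ per step, and so by $n^{O(1)}$ overall.

Round symmetrically to multiples of $n^{-C}$ and cap magnitudes at $n^C$, for a large $C$. With probability tending to one, no overflow occurs and the total error is at most $1/n$. Since $\Lambda\ge1$ eventually, the bound on $\langle e,h\rangle$ persists. States of $O(\log n)$ bits therefore suffice. □

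**The fully transductive model.** Suppose only that $N/n\to\infty$. Use no hubs, and run step 1 on the first $N-n$ interactions. For each regular node, store a random sign $h_v$ with mean $\hat e_v/\|\hat e\|_\infty$. Then $\langle e,h\rangle$ has mean at least $c\sqrt n$ and variance at most one. The readout on the last $n$ interactions gives a constant advantage, as stated in Implication 1.

## C PROOF OF PROPOSITION 2.4

Put $\gamma=1/(\alpha-1)\in(1/2,1)$ and $\chi=(2\gamma-1)/4$. Condition on all signs. A global flip does not change the law of the stream, so assume that user 1 has sign $+1$. Define
$$x_j=2^j/n,\qquad p_j=\sum_{u\le2^j}w_u\asymp x_j^{1-\gamma},\qquad L_j=\lceil nx_j^\chi\rceil.$$
We run rounds $j=0,1,\dots$ while $x_j\le x_*$, where $x_*$ is a small constant. At the start of round $j$, the users $u\le2^j$ hold signs $h_u$, and the others have $h_u=0$. We maintain
$$\sum_{u\le2^j}w_u\sigma_uh_u\ge p_j/2,\tag{14}$$
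starting from $h_1=1$.

A round has two halves of $L_j$ interactions each. In the first half, each item sums $yh_u$ over its interactions to form $s_i$. In the second, each user $u\le2^{j+1}$ sums $ys_i$ and takes the sign as its next $h_u$, with ties broken as $+1$. Time stamps let nodes discard old sums, so $O(\log n)$ bits suffice.

Assume Eq. 14. Then $\sum_i\sigma_is_i$ has mean at least $\lambda L_jp_j/2$ and variance at most $L_jp_j$. Also, $\mathbb E\|s\|^2\le CL_jp_j$. Since $n\ge1/x_j$ and $\gamma\ge3\chi$, we have $L_jp_j\ge cx_j^{-2\chi}$. So the event
$$\textstyle\sum_i\sigma_is_i\ge\lambda L_jp_j/4$$
fails with probability at most $Cx_j^{2\chi}$.

Given $s$ in this event, $\sigma_u$ times the sum formed by user $u$ has mean at least $\lambda^2L_j^2w_up_j/(4n)$ and variance at most $L_jw_u\|s\|^2/n$. Here $w_u\ge cx_j^{-\gamma}/n$. By Chebyshev's inequality, the probability that the event holds and $u$ takes the wrong sign is at most
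$$\frac{Cn}{L_j^2w_up_j}\le Cx_j^{2\gamma-1-2\chi}=Cx_j^{2\chi}.$$
Markov's inequality, applied to the total weight of wrong signs, shows that Eq. 14 holds for $j+1$ except with probability $Cx_j^{2\chi}$.

Summing geometric series, the total failure probability is at most $Cx_*^{2\chi}$ and the total length is at most $Cnx_*^\chi$. Choose $x_*$ so that these are at most $1/2$ and $tn/2$.

In the remaining interactions, each item stores $r_i=yh_u$ from its latest interaction, or zero if it has none. Predict $\hat y=r_ih_u$. Given the signs and $h$, the advantage is $\tau\lambda^2(\sum_uw_u\sigma_uh_u)^2$, where $\tau\ge1-e^{-t/2}$ is the probability that an item appears in this last segment. This is always nonnegative. When every round succeeds, it is at least a positive constant by Eq. 14. □
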